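# APPROXIMATIONS OF DISCOUNTED DYNAMIC PROGRAMS ACROSS A FINITE BOUNDARY

Claude

*Autonomous unpublished manuscript*

This paper continues the study of truncated dynamic programs by Fox (1971) and Whitt (1979). The models are Markov decision processes and zero-sum stochastic games with countably many states, rewards in $[0,1]$ and discount factor $c\ge 1/2$. Returns are normalized by $1-c$, and $L=\ln(1/(1-c))$. Suppose that a subset can be left only by moving to one of $k$ states, with $k$ fixed. A list of $O(L^{k-1}\epsilon^{-k})$ boundary functions, chosen without knowledge of the model, always contains one that gives an $\epsilon$-accurate lower bound and $\epsilon$-optimal decisions in the subset. Moreover, the subset can be replaced by finitely many one-step moves at each entrance, with error at most $\epsilon$ whatever the rest of the model may be. The number of moves per entrance is $O(L^{k-1}\epsilon^{-k})$ for games and, if $k\ge2$, $O(L^{k-1}\epsilon^{-k/2})$ for Markov decision processes. For small $\epsilon$ and $c$ near one, the length of the list has optimal order, and the size of the replacements is optimal within a factor of order $\ln(L/\epsilon)$.

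## 1. Introduction and summary

Fox (1971) approximated a dynamic program by solving it on a subset of the states, with a fixed function standing in for the returns elsewhere. Whitt (1979) obtained two-sided bounds from this scheme in the model of Denardo (1967). His aim was to decide well on one side of a boundary while knowing little about the other side, and he left open how suitable fixed functions are to be found. The present paper determines how much must be known when the boundary is finite.

We consider discounted Markov decision processes and zero-sum stochastic games with countable state spaces, arbitrary action spaces and rewards in $[0,1]$. Returns are multiplied by $1-c$, so an error $\epsilon$ is an error in reward per period. Throughout,

$$\tfrac12\le c<1,\qquad T=(1-c)^{-1},\qquad L=\ln T,\qquad 0<\epsilon<1 .$$

A *block with $k$ exits* is a set of states that can be left only by moving to one of $k$ specified states. It can be either the retained or the discarded part of a truncated model. For example, in a controlled queue with $k$ phases and at most one departure per period, the states above any given level form such a block.

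The process may cross the boundary about $T$ times before discounting takes effect. A contraction argument therefore asks for accuracy $\epsilon/T$ at each exit, which leaves order $(T/\epsilon)^k$ cases to be covered. We show that the correct counts are much smaller. Put

$$N_k(\epsilon)=L^{k-1}\epsilon^{-k},\qquad 
D_k(\epsilon)=\begin{cases}L^{k-1}\epsilon^{-k/2},&k\ge2,\\ \min\{\epsilon^{-1},(L/\epsilon)^{1/2}\},&k=1.\end{cases}\tag{1.1}$$

The symbol $C_k$ denotes a positive constant depending only on $k$, not necessarily the same at each occurrence.

Theorems 1 and 2 concern fixed functions. There is an explicit list of at most $C_kN_k(\epsilon)$ boundary functions such that, in every model, one of them gives a lower bound and decisions in the block that are within $\epsilon$ of optimal. If the model can be solved on both sides of the boundary with given boundary functions, a suitable function is found after $O(k^2\ln(3kL/\epsilon))$ such solutions. This count is doubly logarithmic in the horizon. It does not include the work of choosing the trial functions.

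Theorems 3 and 4, together with their converses, are the main results. Any block can be replaced by at most $C_kN_k(\epsilon)$ one-step moves at each entrance. For a Markov decision block, $C_kD_k(\epsilon)$ moves suffice, and each move is the outcome of a stationary policy. The replacement depends only on the block, $c$ and $\epsilon$. Whatever is attached to it, the new optimal return $\hat f$ and the original one $f$ satisfy $\hat f\le f\le \hat f+\epsilon$. The numbers of states, actions and entrances do not appear in these bounds.

Theorems 5–7 are the converses, valid for small $\epsilon$ and $L\ge8$. The length of the list and the number of stationary policies have the best possible order. Replacements with arbitrary auxiliary states can save at most a factor $C_k\ln(L/\epsilon)$. For abstract monotone contractions with $k\ge2$, a power of $T$ is unavoidable.

The upper bounds rest on an asymmetry stressed by Whitt: a function $e$ with $Fe\ge e$, where $F$ is the maximal operator, guarantees the performance of the decisions derived from it. In our models this property survives suitable convex transformations of the values. We bend $f$ by such a transformation and use the resulting freedom to round its boundary values, or to pay for discarded policies. The model is defined in §2, fixed functions are treated in §3 and replacements in §4. The converses occupy §5, and §6 contains some remarks.

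Several lines of earlier research are related. Lists of local policies were proposed by Hauskrecht et al. (1998) and Parr (1998), where a priori coverage comes from a uniform mesh of exit values. Watanabe et al. (2024) approximate the attainable exit probabilities by polytopes. Leizarowitz and Shwartz (2007) give exact finite-state reductions of average-cost models. Solan (2003) proved that finite games are insensitive, uniformly in $c$, to small relative changes in the transition probabilities; our Lemma 6 is a version of his theorem. Together with geometric rounding, as in Papadimitriou and Yannakakis (2000), that theorem already points to bounds polylogarithmic in $T$ for finite models, although not to the exponents in (1.1).

Closest to §3 is Ibsen-Jensen (2026), who approximately solves explicitly given finite games with doubly exponential horizons by means of lower and upper functions whose entries are sums of few powers of two. The elimination argument in Theorem 2 is adapted from Chen, Li and Yannakakis (2024). Their method applies to all supremum-norm contractions and uses a number of evaluations logarithmic in $T/\epsilon$; see also Feodorov and Haslebacher (2026) and, for polynomial running time, Fearnley (2026). One step in Lemma 5 is the convex approximation argument of Dudley (1974) and Bronshteyn and Ivanov (1975).

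## 2. The model and its operators

Let $S$ be a nonempty countable set. In state $s$ the decision maker chooses $a$ from a nonempty set $A_s$, and an opponent then chooses $b$ from a nonempty set $B_{sa}$. The reward is $r(s,a,b)\in[0,1]$, and the next state has distribution $q(\cdot\mid s,a,b)$. For bounded $v:S\to\mathbb R$, define the local income function and the maximal operator by

$$h(s,a,v)=\inf_{b}\Big\{(1-c)r(s,a,b)+c\sum_{t}q(t\mid s,a,b)v(t)\Big\},\qquad Fv(s)=\sup_a h(s,a,v).\tag{2.1}$$

A Markov decision process has every $B_{sa}$ a singleton. Games with simultaneous moves are included by letting $a$ be a mixed action. We identify constants with constant functions and vectors. The operator $F$ has two basic properties:

(M) If $v\le v'$, then $Fv\le Fv'$.

(C) $F(v+t)\le Fv+ct$ for every constant $t\ge0$.

Any operator with these properties is a contraction with modulus $c$ in the supremum norm. The fixed point $f$ of $F$ is the optimal return function, and $0\le f\le1$. Call $e$ a *lower function* if $Fe\ge e$, and $g$ an *upper function* if $Fg\le g$. When suprema are attained, these are the conditions (3.3) of Whitt (1979). We use the following standard comparison repeatedly.

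**Lemma 1.** *Let $\Phi$ satisfy (M) and (C), with fixed point $v^*$, and let $\eta\ge0$. If $\Phi v\ge v-\eta/T$, then $\Phi(v-\beta)\ge v-\beta$ for all $\beta\ge\eta$, and $v^*\ge v-\eta$. If $\Phi v\le v+\eta/T$, then $v^*\le v+\eta$.*

**Proof.** By (C), $\Phi(v-\beta)\ge\Phi v-c\beta\ge v-\beta+(\beta-\eta)/T$. By (M), the iterates of $\Phi$ starting at $v-\eta$ increase to $v^*$. The last assertion is symmetric. ∎

The next property uses the form (2.1).

**Lemma 2.** *If $\phi$ is continuous, nondecreasing and convex on $[0,1]$, with $\phi(t)\le t$, then $\phi(f)$ is a lower function.*

**Proof.** For each $(s,a,b)$, the inequality $r\ge\phi(r)$ and Jensen's inequality give

$$(1-c)r+c\sum_t q(t)\phi(f(t))\ \ge\ \phi\Big((1-c)r+c\sum_t q(t)f(t)\Big).$$

Since $\phi$ commutes with infima and suprema, $F\phi(f)\ge\phi(Ff)=\phi(f)$. ∎

A *block* consists of a set $U$ of states with their actions, rewards and transitions, and a disjoint set $K=\{1,\dots,k\}$ of *exits*, such that all transitions from $U$ lead into $U\cup K$. It is a *decision block* if the opponent has no choices in $U$. A *completion* is any model (2.1), with the same $c$, that contains the block. The *entrances* are the states of $U$ that can be reached in one step from outside $U$.

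For $w\in\mathbb R^K$, apply $F$ at the states of $U$ while holding the values on $K$ at $w$. This truncated operator satisfies (M) and (C). Let $Rw$ be its fixed point, a function on $U$ that does not depend on the completion. By Lemma 1, $R$ is monotone and $R(w+t)\le Rw+t$ for $t\ge0$. In any completion, $R(f|_K)=f|_U$, and every lower function $e$ satisfies

$$e\le R(e|_K)\le f\quad\text{on }U.\tag{2.2}$$

## 3. Two-sided bounds from fixed functions

Let $\eta=\epsilon/(4k)$ and

$$E=\{((1+\eta)^n-1)/T:\ n=0,1,2,\dots\}.$$

For each $x\ge0$, the set $E$ meets the interval $[x,(1+\eta)x+\eta/T]$. Let $W$ consist of the vectors in $\mathbb R^k$ with the following two properties. The smallest coordinate is a multiple of $\epsilon/4$ in $[-\epsilon,1]$. When the coordinates are put in increasing order, all successive differences belong to $E\cap[0,2]$.

Since $2T+1\le T^3$ and $\ln(1+\eta)\ge4\eta/5$, the set $E\cap[0,2]$ has at most $1+15kL/\epsilon$ elements. Hence

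$$|W|\le k!\,(9/\epsilon)(17kL/\epsilon)^{k-1}\le C_kN_k(\epsilon).\tag{3.1}$$

**Theorem 1.** *For every model (2.1) and every set $K$ of $k$ states, there are a lower function $e$ and an upper function $g$ with*

$$f-\epsilon\le e\le f\le g\le f+\epsilon,\qquad e|_K\in W,\qquad 1-g|_K\in W.$$

**Proof.** Label $K$ so that $f(1)\le\dots\le f(k)$, and put $d_i=f(i+1)-f(i)$. Let $\sigma_0=1$. For $i=1,\dots,k-1$, apply the stated property of $E$ with $x=\sigma_{i-1}d_i$ to obtain $\sigma_i$ and $\xi_i$ such that

$$\sigma_id_i+\xi_i\in E,\qquad \sigma_{i-1}\le\sigma_i\le(1+\eta)\sigma_{i-1},\qquad 0\le\xi_i\le\eta/T .$$

Then $1\le\sigma_i\le\exp(\epsilon/4)\le1+\epsilon/2$, and $\sigma_id_i+\xi_i\le2$.

Let $\phi$ be the continuous piecewise linear function that equals $t-\epsilon/2$ for $t\le f(1)$, has slope $\sigma_i$ on $[f(i),f(i+1)]$, and has slope $\sigma_{k-1}$ after $f(k)$. It is increasing and convex, and $t-\epsilon/2\le\phi(t)\le t$ on $[0,1]$. By Lemma 2, $\phi(f)$ is a lower function.

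Obtain $u$ from $\phi(f)$ by adding $\xi_1+\dots+\xi_{i-1}$ at each state $i\in K$. Then

$$Fu\ge F\phi(f)\ge\phi(f)\ge u-\epsilon/(4T).$$

Choose $\beta\in[\epsilon/4,\epsilon/2)$ so that $u(1)-\beta$ is a multiple of $\epsilon/4$, and let $e=u-\beta$. By Lemma 1, $e$ is a lower function. Also $f-\epsilon\le e\le f$ and $e(i+1)-e(i)=\sigma_id_i+\xi_i$, so $e|_K\in W$.

The operator $v\mapsto1-F(1-v)$ has the form (2.1), with rewards $1-r$ and with the roles of supremum and infimum exchanged. Lemma 2 and the argument above apply to it unchanged, and they produce $1-g$. ∎

**Corollary.** *Fix a block. For every completion there is a $w\in W$ with $f-\epsilon\le Rw\le f$ on $U$ and with the following property. If a policy $\delta$ on $U$ attains the suprema in the equation for $Rw$, then committing to $\delta$ on $U$ lowers the optimal return by at most $\epsilon$ at every state of $S$.*

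**Proof.** Take $w=e|_K$ and apply (2.2). The function equal to $Rw$ on $U$ and to $e$ elsewhere is at least $e$. It is a lower function for the committed model: equality holds on $U$, and (M) gives the inequality elsewhere. ∎

Thus the candidate policies can be computed before anything outside the block is known. We next show how to find a good boundary function without trying all of $W$.

Let $K$ be any set of $k$ states and take $U=S-K$. Write $\bar w$ for the function equal to $w$ on $K$ and to $Rw$ on $U$, and let $Gw=(F\bar w)|_K$. If the removal of $K$ separates the state space, an evaluation of $G$ consists of solving the pieces separately with the fixed function $w$ and then applying $F$ once on $K$. The operator $G$ satisfies (M) and (C), and $\bar w$ is a lower function if and only if $Gw\ge w$.

**Theorem 2.** *There is a deterministic procedure that produces $w$ such that $\bar w$ is a lower function and $\bar w\ge f-\epsilon$. It uses only $k$, $c$, $\epsilon$ and the signs of the coordinates of $Gx-x$ at no more than*

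$$1+(k+1)\ln|W|=O\big(k^2\ln(3kL/\epsilon)\big)$$

*points $x$. The corresponding statement holds for upper functions.*

**Proof.** Give every vector an extra coordinate, numbered $0$, with value zero. Maintain a set $Z$ of candidates, initially $W$. While $Z$ is nonempty, minimize

$$\Psi(x)=\sum_{z\in Z}\max_{0\le j\le k}(z_j-x_j)+\frac{|Z|}{k+1}\sum_{j=0}^kx_j$$

over $\mathbb R^{k+1}$. This function is convex and piecewise linear. It is bounded below because a maximum is at least an average, so the minimum is attained. Since $\Psi(x+t)=\Psi(x)$, we may take $x_0=0$.

Let $Z_i$ be the set of $z\in Z$ for which $i$ attains the maximum. Decreasing $x_i$ by a small $t>0$ changes $\Psi$ by $t(|Z_i|-|Z|/(k+1))$. Therefore $|Z_i|\ge|Z|/(k+1)$ for every $i$.

If $(Gx)_i<x_i$ for some $i\in K$, delete $Z_i$ for one such $i$. No deleted $z$ satisfies $Gz\ge z$. Indeed, with $t=z_i-x_i\ge0$ we have $z\le x+t$, so $(Gz)_i\le(Gx)_i+t<z_i$. If instead $Gx\ge x$, record $x$ and delete $Z_0=\{z\in Z:z\le x\}$. In either case $|Z|$ is multiplied by at most $k/(k+1)$, so $Z$ becomes empty within the stated number of steps.

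Let $e$ be given by Theorem 1 and put $z=e|_K$. By (2.2), $\bar z\ge e$, so $Gz\ge z$. Hence $z$ is deleted only when some $x\ge z$ is recorded. Let $w$ be the coordinatewise maximum of the recorded vectors. Then $Gw\ge w$ by (M), and $\bar w\ge\bar z\ge f-\epsilon$. Upper functions are handled by the reflection used in Theorem 1. ∎

## 4. Finite replacements

Now regard the block as the part of the model to be discarded. Write $\|\gamma\|=\sum_j|\gamma_j|$. A *jump* is a pair $\pi=(\mu,\gamma)$ in the polytope

$$J=[0,1]\times\{\gamma\in\mathbb R^K:\gamma\ge0,\ \|\gamma\|\le T-1\}.$$

Its income at $w\in\mathbb R^K$ is $\pi[w]=(\mu+\gamma\cdot w)/(1+\|\gamma\|)$. With $\Gamma_\pi(z)=\mu+\gamma\cdot z$, we have, for every real $y$,

$$\Gamma_\pi(w-y)-y=(1+\|\gamma\|)(\pi[w]-y).\tag{4.1}$$

A jump is an ordinary one-step move once two absorbing states with rewards $1$ and $0$ are adjoined. It pays $\mu$ and leads to exit $j$ with probability $\gamma_j/(c(1+\|\gamma\|))$. The remaining probability is divided between the absorbing states in the proportions $\mu$ and $1-\mu$. The returns of these two states are known, so we suppress them.

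Conversely, fix stationary choices for both players on $U$, start the resulting chain at $s\in U$, and let $\tau\ge1$ be the time at which it reaches $K$. The return with boundary function $w$ is $\rho+p\cdot w$, where $p_j=\mathbb E[c^\tau;\text{exit at }j]$, $\|p\|\le c$ and $0\le\rho\le1-\|p\|$. This is the income of the jump $(\rho,p)/(1-\|p\|)$. Let $P_s\subseteq J$ be the set of jumps obtained in this way.

**Lemma 3.** *For all $s\in U$ and $w,w'\in\mathbb R^K$, some $\pi$ in the closure of $P_s$ satisfies $\pi[w]\ge Rw(s)$ and $\pi[w']\le Rw'(s)$. For a decision block, $Rw(s)=\sup\{\pi[w]:\pi\in P_s\}$.*

**Proof.** At each state of $U$, choose $a$ within $\eta/T$ of the supremum in the equation for $Rw$. For this $a$, choose $b$ within $\eta/T$ of the infimum in the equation for $Rw'$. Lemma 1, applied to the resulting chain, gives $\pi[w]\ge Rw(s)-\eta$ and $\pi[w']\le Rw'(s)+\eta$. Let $\eta\to0$ and use the compactness of $J$. In a decision block, Lemma 1 also gives $\pi[w]\le Rw(s)$ for every $\pi\in P_s$. ∎

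Suppose the data at each $s\in U$ are replaced by a finite array of jumps $\pi_{sab}$. The new maximal operator is

$$\hat Fv(s)=\max_a\min_b\pi_{sab}[v|_K]\quad(s\in U),\qquad \hat Fv(s)=Fv(s)\quad(s\notin U).$$

It satisfies (M) and (C); let $\hat f$ be its fixed point. States of $U$ other than the entrances can no longer be reached and may be dropped. We seek arrays for which

$$\hat f\le f\le\hat f+\epsilon\quad\text{on }S,\text{ for every completion.}\tag{4.2}$$

**Theorem 3.** *For every block with $k$ exits, (4.2) can be achieved with at most $\binom{k+4}{3}|W|\le C_kN_k(\epsilon)$ jumps at each state.*

**Proof.** For $s\in U$ and $w\in W$, let

$$J_{sw}=\{\pi\in J:\pi[w]\ge Rw(s)\}.$$

By Lemma 3 and (4.1), this is a nonempty polytope in $\mathbb R^{k+1}$ defined by $k+4$ linear inequalities. It has at most $\binom{k+4}{3}$ vertices. At state $s$, let the decision maker choose $w\in W$ and let the opponent choose a vertex of $J_{sw}$.

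For any $w'$, the linear-fractional function $\pi\mapsto\pi[w']$ attains its minimum over $J_{sw}$ at a vertex. By Lemma 3, that minimum is at most $Rw'(s)$. Taking $w'=f|_K$ gives $\hat Ff\le f$, so $\hat f\le f$.

Now let $e$ be given by Theorem 1. The choice $w=e|_K$ shows that $\hat Fe\ge Rw\ge e$ on $U$. Elsewhere $\hat Fe=Fe\ge e$. Hence $\hat f\ge e\ge f-\epsilon$. ∎

For decision blocks we want a smaller replacement that has no opponent. Two lemmas are needed. The first supplies one convex function that, as seen from a given finite set, has a corner at every point. This keeps the number of entrances out of the bound.

**Lemma 4.** *Let $X\subseteq[0,1]$ have between $1$ and $k$ elements. There is a continuous nondecreasing convex $\psi:[0,1]\to[0,k]$ such that, for each $y\in[0,1]$, some $\sigma\in[-k,k]$ satisfies*

$$\psi(x)-\psi(y)\ge\sigma(x-y)+|x-y|/8\quad\text{for all }x\in X.$$

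**Proof.** Write $X=\{x_1<\dots<x_n\}$ and set $\psi(0)=0$. Let $\psi'$ vanish up to $x_1$, increase linearly by $1$ across each $[x_i,x_{i+1}]$, and remain constant after $x_n$. Put $B(x)=\psi(x)-\psi(y)-\psi'(y)(x-y)\ge0$.

We claim that $B(x)\ge|x-y|/4$ either for all $x\in X$ above $y$ or for all $x\in X$ below $y$. If $y\le x_1$ or $y\ge x_n$, one of these statements is vacuous. If $y$ lies in the left half of $[x_i,x_{i+1}]$, then

$$B(x_{i+1})=\frac{(x_{i+1}-y)^2}{2(x_{i+1}-x_i)}\ge\frac{x_{i+1}-y}{4},$$

and $B(x)/(x-y)$ is nondecreasing for $x>y$. The right half is symmetric. Take $\sigma=\psi'(y)+1/8$ if the claim holds above $y$, and $\sigma=\psi'(y)-1/8$ otherwise. ∎

In the second lemma, $|z|$ is the vector of absolute values of $z$.

**Lemma 5.** *Let $P\subseteq J$ be nonempty, let $\Gamma=\sup_{\pi\in P}\Gamma_\pi$, and let $0<\eta\le1/2$. There is a set $P'\subseteq P$ with $|P'|\le C_kD_k(\eta)$ such that, whenever $z\in[-1,1]^k$ and $0\le\Gamma(z)\le1$, some $\pi=(\mu,\gamma)\in P'$ satisfies*

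$$\Gamma_\pi(z)\ge\Gamma(z)-3\eta(1+\gamma\cdot|z|).\tag{4.3}$$

**Proof.** It suffices to prove (4.3) with $2\eta$ in place of $3\eta$ for compact $P$. The general case follows by applying this to the closure and replacing each selected jump by a sufficiently close member of $P$. Note that $\Gamma$ and all $\Gamma_\pi$ are continuous and nondecreasing.

*Boxes.* For integers $i$, let $t_i=\operatorname{sgn}(i)(2^{|i|}-1)/T$ and $l_i=t_{i+1}-t_i$. Then

$$l_{i+1}\ge l_i/2,\qquad l_i\le|t|+1/T\quad\text{for }t\in[t_i,t_{i+1}].\tag{4.4}$$

Let $m=\lceil\log_2(T+1)\rceil=O(L)$. For an integer vector $n$, define the vectors $t_n$ and $l_n$ coordinatewise. The boxes $Q_n=[t_n,t_{n+1}]$, $n\in\{-m,\dots,m-1\}^k$, cover $[-1,1]^k$. They fall into at most $k(2m)^{k-1}$ diagonal chains $Q_n,Q_{n+1},Q_{n+2},\dots$, each containing at most $2m$ boxes.

Let $\tilde\Gamma=\max\{-1,\min\{\Gamma,2\}\}$ and $\omega_n=\tilde\Gamma(t_{n+2})-\tilde\Gamma(t_n)$. By monotonicity and telescoping,

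$$0\le\omega_n\le3,\qquad\sum\omega_n\le6\quad\text{on each chain.}\tag{4.5}$$

*Boxes with $\omega_n\le\eta$.* On each chain, group the corners $t_n$ with $-1\le\Gamma(t_n)\le1$ by the value of $\lfloor\Gamma(t_n)/\eta\rfloor$. At the first corner of each group, select a jump attaining $\Gamma$. This selects at most $\min\{2m,3/\eta\}$ jumps per chain.

Suppose $z\in Q_n$, $0\le\Gamma(z)\le1$ and $\omega_n\le\eta$. Then $\tilde\Gamma(t_n)\ge\Gamma(z)-\eta>-1$, so $\Gamma(z)-\eta\le\Gamma(t_n)\le1$. The jump selected for the group of $t_n$ satisfies $\Gamma_\pi(z)\ge\Gamma(t_n)-\eta\ge\Gamma(z)-2\eta$.

*Boxes with $\omega=\omega_n>\eta$.* Let $P^n$ be the compact set of jumps that attain $\Gamma(z)$ at some $z\in Q_n$ with $0\le\Gamma(z)\le1$. If it is empty, nothing is required. For $\pi\in P^n$, put $\beta_\pi=\gamma\cdot l_n$. At a corresponding point $z$, (4.4) gives $t_{n+2}\ge z+l_n/2$, so $\Gamma(t_{n+2})\ge\Gamma(z)+\beta_\pi/2$. It follows that $\omega\ge\min\{\beta_\pi/2,1\}$, and hence $\beta_\pi/(1+\beta_\pi)\le2\omega$. With $\circ$ denoting the coordinatewise product, the affine function

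$$\Theta_\pi(x)=\Gamma_\pi(t_n+l_n\circ x)/(1+\beta_\pi)$$

therefore has gradient $\xi_\pi\in[0,2\omega]^k$.

Choose a grid of at most $C_k(\omega/\eta)^{k/2}$ points such that every point of $[0,3]^k$ is within Euclidean distance $(\eta/\omega)^{1/2}$ of the grid. For each grid point $u$, select a jump in $P^n$ that maximizes $\Theta_\pi(u)-\|\xi_\pi\|_2^2/(4\omega)$.

Let $x\in[0,2]^k$ and $\pi\in P^n$. Put $u^*=x+\xi_\pi/(2\omega)\in[0,3]^k$. Let $u$ be a nearest grid point, $\pi'$ the jump selected there, and $d=\xi_{\pi'}-\xi_\pi$. Comparing the values of the maximized expression at $\pi'$ and $\pi$ gives

$$0\le\Theta_{\pi'}(x)-\Theta_\pi(x)+d\cdot(u-u^*)-\frac{\|d\|_2^2}{4\omega}\le\Theta_{\pi'}(x)-\Theta_\pi(x)+\eta,\tag{4.6}$$

because the last two terms in the middle expression total at most $\omega\|u-u^*\|_2^2$.

Now let $z=t_n+l_n\circ x^0\in Q_n$ have $y=\Gamma(z)\in[0,1]$, and put $x=x^0+y\in[0,2]^k$. For every jump in $P^n$,

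$$\Theta_\pi(x)-y=(\Gamma_\pi(z)-y)/(1+\beta_\pi).$$

Apply (4.6) with a jump $\pi$ attaining $\Gamma(z)$. The selected jump $\pi'=(\mu',\gamma')$ satisfies $\Gamma_{\pi'}(z)\ge y-\eta(1+\beta_{\pi'})$. By (4.4) and $\|\gamma'\|\le T$, we have $\beta_{\pi'}\le\gamma'\cdot|z|+1$. This proves (4.3) with $2\eta$.

*Counting.* If $k\ge2$, then (4.5) gives $\sum(\omega_n/\eta)^{k/2}\le C_k\eta^{-k/2}$ on each chain, and also $3/\eta\le3\eta^{-k/2}$. Multiplying by the number of chains gives the result. If $k=1$, there is one chain, and at most $\nu=\min\{2m,6/\eta\}$ of its boxes have $\omega_n>\eta$. By the Cauchy–Schwarz inequality, the sum of $(\omega_n/\eta)^{1/2}$ over these boxes is at most $(6\nu/\eta)^{1/2}\le C_1D_1(\eta)$. The first selection adds at most $\nu\le(6\nu/\eta)^{1/2}$ jumps. ∎

**Theorem 4.** *For every decision block with $k$ exits, there are sets $P'_s\subseteq P_s$ with $|P'_s|\le C_kD_k(\epsilon)$ such that (4.2) holds when the actions at each $s\in U$ are the jumps in $P'_s$.*

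**Proof.** Let $\kappa=\epsilon/(2k+1)$, and obtain $P'_s$ from Lemma 5 with $P=P_s$ and $\eta=\kappa/48$. Fix a completion and put $w=f|_K$. Lemma 3 gives $\hat Ff\le f$, so $\hat f\le f$.

Take $\psi$ from Lemma 4 with $X=f(K)$, and let

$$\phi(t)=t+\kappa(\psi(t)-2k-1).$$

Then $t-\epsilon\le\phi(t)\le t-\kappa(k+1)$. It remains to prove $\hat F\phi(f)\ge\phi(f)$. Outside $U$ this follows from Lemma 2.

Let $s\in U$, $y=f(s)=Rw(s)$ and $z=w-y$. Since $1\le1+\|\gamma\|\le T$, Lemma 3 and (4.1) show that $\Gamma(z)=y$. Choose $\pi=(\mu,\gamma)\in P'_s$ satisfying (4.3). Let $\sigma$ be given by Lemma 4 and put $\alpha=1+\kappa\sigma\in(0,2)$. Then

$$\phi(w)-\phi(y)\ge\alpha z+\kappa|z|/8 .$$

Since $3\eta\alpha\le\kappa/8$,

$$\begin{aligned}\Gamma_\pi(\phi(w)-\phi(y))&\ge\mu+\alpha(\Gamma_\pi(z)-\mu)+\kappa\,\gamma\cdot|z|/8\\&\ge\mu+\alpha(y-\mu)-\kappa/8\\&=y+\kappa\sigma(y-\mu)-\kappa/8\\&\ge y-\kappa(k+1)\ \ge\ \phi(y).\end{aligned}$$

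By (4.1), $\pi[\phi(w)]\ge\phi(y)$. Thus $\hat f\ge\phi(f)\ge f-\epsilon$. ∎

**Remark.** A jump in $P'_s$ is carried out in the original model by following the corresponding stationary policy until the block is left. When $k=1$, order $1/\epsilon$ policies per entrance suffice, however close $c$ is to one.

## 5. Sharpness of the bounds

Throughout this section, $L\ge8$ and $\epsilon\le1/(576(k+1))$.

**Theorem 5.** *Suppose $W'\subseteq\mathbb R^k$ has the following property: for every finite model without choices and every set $K$ of $k$ states, some lower function $e\ge f-\epsilon$ has $e|_K\in W'$. Then $|W'|\ge N_k(\epsilon)/C_k$.*

**Proof.** Let $y$ range over the multiples of $2\epsilon$ in $[1/4,1/2]$. If $k=1$, an absorbing state with reward $y$ forces $W'$ to meet each of the disjoint intervals $[y-\epsilon,y]$.

For $k\ge2$, also let $\ln\lambda_2,\dots,\ln\lambda_k$ range over the multiples of $25k\epsilon$ in $[-L/2,0]$. Give state $j\ge2$ the jump with income $\lambda_j+(1-\lambda_j)v(1)$. Give state $1$ the jump with

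$$\mu=0,\qquad\gamma_1=0,\qquad\gamma_j=\frac{y}{(1-y)(k-1)\lambda_j}\quad(j\ge2).$$

All these jumps have $\|\gamma\|\le T^{1/2}\le T-1$. By (4.1), $f(1)=y$ and $f(j)=y+\lambda_j(1-y)$.

Let $e\ge f-\epsilon$ be a lower function, so that $y-\epsilon\le e(1)\le y$. Put $x_j=(e(j)-e(1))/(\lambda_j(1-y))$. The inequality $Fe\ge e$ at state $j$ gives $x_j\le1+2\epsilon$. At state $1$ it shows that the average of $x_2,\dots,x_k$ is at least $e(1)/y\ge1-4\epsilon$. Hence $|x_j-1|\le6k\epsilon$ and $|\ln x_j|\le12k\epsilon$. Thus $e|_K$ determines first $y$ and then each $\lambda_j$. There are at least $N_k(\epsilon)/C_k$ choices of these parameters. ∎

**Remark.** A deterministic procedure that observes $n$ sign vectors has at most $3^{kn}$ possible outputs. For fixed $k\ge2$, Theorem 5 therefore shows that the order $\ln(L/\epsilon)$ in Theorem 2 is optimal among such procedures.

We next allow replacements with auxiliary states and cycles. The *size* of a finite block is its number of positive transition probabilities. Given a block with a single entrance $s$, an *$\epsilon$-replacement* is any finite block with the same entrance and exits whose substitution changes $f(s)$ by at most $\epsilon$ in every completion. Theorems 3 and 4 give $\epsilon$-replacements of sizes at most $C_kN_k(\epsilon)$ and $C_kD_k(\epsilon)$. The next lemma limits the information that a small block can carry in its real parameters.

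**Lemma 6.** *Let two blocks of size at most $n$ have the same states, choices and supports. Suppose $2n\eta\le1$ and corresponding data satisfy*

$$|r-r'|\le\eta,\qquad|q-q'|\le\eta\min\{q,q'\}+\eta/(nT).$$

*Then their optimal returns satisfy $|f-f'|\le6n\eta$ in every common completion.*

**Proof.** Let $\phi(t)=t+2\eta\sum_{x\in U}(|t-f(x)|-1)$. This function satisfies the conditions of Lemma 2, and $\phi(t)\ge t-2n\eta$. Fix $s\in U$ and put $y=f(s)$. The convex function $\phi(t)-2\eta|t-y|$ has a subgradient $\alpha\in[0,2]$ at $y$, so

$$\phi(t)-\phi(y)\ge\alpha\,(t-y+\eta|t-y|).$$

Choose an optimal $a$ at $s$ in the first model. For every $b$, using $r'\ge\phi(r')$,

$$\begin{aligned}(1-c)r'+c\sum q'\phi(f)-\phi(y)&\ge\alpha\Big\{(1-c)(r'-y)+c\sum q'\,(f-y+\eta|f-y|)\Big\}\\&\ge\alpha\Big\{(1-c)(r-y)+c\sum q\,(f-y)-2\eta/T\Big\}\\&\ge-4\eta/T.\end{aligned}$$

Together with Lemma 2 outside $U$, this gives $F'\phi(f)\ge\phi(f)-4\eta/T$. By Lemma 1, $f'\ge f-(2n+4)\eta\ge f-6n\eta$. Now interchange the blocks. ∎

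**Theorem 6.** *Let $M=N_k(\epsilon)$ for the class of finite blocks with $k$ exits and one entrance $s$, and let $M=D_k(\epsilon)$ for the subclass of decision blocks.*

*(a) Suppose each block in the class is encoded by a binary string so that, in every completion, the string and the data outside the block determine $f(s)$ within $\epsilon$. Then some string has length at least $M/C_k$.*

*(b) Some block in the class has no $\epsilon$-replacement of size less than $M/(C_k\ln(L/\epsilon))$.*

*(c) For some decision block, every set $P'_s\subseteq P_s$ that achieves (4.2) has at least $D_k(\epsilon)/C_k$ members.*

**Proof.** *Test completions.* For $\lambda\in[1/T,1]^k$, give exit $j$ reward zero. Let it lead to $s$ with probability $(1-\lambda_j)/c$, and otherwise to an absorbing state with reward zero. Then $f(j)=(1-\lambda_j)f(s)$.

Call an affine function $\ell(\lambda)=\alpha+\beta\cdot\lambda$ *admissible* if $\alpha\ge1$, $\beta\ge0$ and $\|\beta\|\le T-1$. Associate with it the jump $\pi=(1/\alpha,\beta/\alpha)$. By (4.1), $\pi[f|_K]-f(s)$ has the sign of $1-f(s)\ell(\lambda)$. Consequently, if $s$ is given a finite array of admissible functions,

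$$1/f(s)=\min_a\max_b\ell_{ab}(\lambda).\tag{5.1}$$

We construct a finite set $I$ with $|I|\ge M/C_k$ and, for each $i\in I$, a test $\lambda^i$, a number $u_i\in[1,3]$ and an action. The function $V_i=\max_b\ell_{ib}$ of this action will satisfy

$$V_i(\lambda^i)=u_i,\qquad V_{i'}(\lambda^i)\ge u_i+48\epsilon\quad(i'\ne i).\tag{5.2}$$

For decision blocks, each $V_i$ will be a single admissible function. We use the elementary inequality

$$\exp(x)-1-x\ge\tfrac13\min\{x^2,|x|\}.\tag{5.3}$$

*Games.* For $0<\Delta\le1$, let $I$ be the set of $\theta\in\Delta\mathbb Z^k$ with $|\theta_j|\le L/(8k)$ for $j\ge2$ and $0\le\sum_j\theta_j<1$. Then $|\theta_1|\le L/4$, and

$$|I|\ge(2\Delta)^{-1}\big(L/(8k\Delta)\big)^{k-1}.\tag{5.4}$$

Put $\theta_0=0$ and $\bar\theta=(k+1)^{-1}\sum_{j=0}^k\theta_j$. Define

$$\lambda^\theta_j=T^{-1/2}\exp(\theta_j),\qquad u_\theta=1+\exp(\bar\theta),$$

$$\ell_{\theta0}(\lambda)=u_\theta,\qquad\ell_{\theta j}(\lambda)=1+\exp(\bar\theta)\lambda_j/\lambda_j^\theta\quad(1\le j\le k).$$

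These functions are admissible because $0\le\bar\theta\le1/2$ and $\exp(1/2)T^{3/4}\le T-1$. For $\theta,\theta'\in I$,

$$\ell_{\theta'j}(\lambda^\theta)=1+\exp(\bar\theta)\exp(x_j),\qquad x_j=\theta_j-\theta'_j-\bar\theta+\bar\theta',\qquad\sum_{j=0}^kx_j=0.$$

If $\theta\ne\theta'$, some $|x_j-x_0|\ge\Delta$, and therefore $\max_jx_j\ge\Delta/(k+1)$. Thus $V_\theta=\max_j\ell_{\theta j}$ satisfies (5.2) with $\Delta=48(k+1)\epsilon$. By (5.4), $|I|\ge N_k(\epsilon)/C_k$.

*Decision blocks, $k\ge2$.* Use the same construction, but let $V_\theta$ be the average of the $k+1$ functions $\ell_{\theta j}$. If $\theta\ne\theta'$, some $|x_j|\ge\Delta/2$. Since $\sum_jx_j=0$, (5.3) gives

$$V_{\theta'}(\lambda^\theta)\ge u_\theta+\Delta^2/(12(k+1)).$$

Take $\Delta=24((k+1)\epsilon)^{1/2}\le1$. Then (5.2) holds, and $|I|\ge D_k(\epsilon)/C_k$.

*Decision blocks, $k=1$.* Let $\Delta=\max\{144\epsilon L,(144\epsilon L)^{1/2}\}$ and $I=\Delta\mathbb Z\cap[0,L/2]$. Put

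$$\lambda^\theta=T^{-1/2}\exp(\theta),\qquad u_\theta=2+\theta/L,\qquad V_\theta(\lambda)=2+(\theta-1+\lambda/\lambda^\theta)/L .$$

Each $V_\theta$ is admissible. With $x=\theta-\theta'$, we have $V_{\theta'}(\lambda^\theta)-u_\theta=(\exp(x)-1-x)/L$, so (5.2) follows from (5.3). Also $|I|\ge L/(2\Delta)\ge D_1(\epsilon)/C_1$.

*Counting.* For each $Z\subseteq I$, form the block whose actions at $s$ are those in $Z$, together with the constant function $4$. By (5.1) and (5.2), its return in test $i$ is $1/u_i$ if $i\in Z$. Otherwise it is at most $1/(u_i+48\epsilon)\le1/u_i-4\epsilon$. Any two of these $2^{|I|}$ blocks therefore differ by at least $4\epsilon$ in some test, which proves (a). For $Z=I$, no action in $I$ can be omitted, which proves (c).

For (b), suppose each of these blocks has an $\epsilon$-replacement of size at most $n$. We may assume $n\le M$. Put $\eta=\epsilon/(6n)$, and classify the blocks of size at most $n$ by three items:

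- the list of quadruples (state, action, reply, next state) that have positive probability;
- the interval $[j\eta,(j+1)\eta)$ containing each reward;
- the interval between consecutive points $((1+\eta)^j-1)/(nT)$ containing each positive probability.

After relabeling, there are at most $n^3(n+k)$ possible quadruples. There are $O(1/\eta)$ reward intervals and $O(\ln(nT)/\eta)$ probability intervals. The logarithm of the number of classes is therefore at most $C_kn\ln(nL/\epsilon)$. Since $n\le M$, it is at most $C_kn\ln(L/\epsilon)$.

By Lemma 6, two blocks in one class differ by at most $\epsilon$ in every test. If replacements for two different sets $Z$ were in one class, the original blocks would differ by at most $3\epsilon$ in every test, which is false. Hence $|I|\le C_kn\ln(L/\epsilon)$. ∎

Our last result shows that the logarithmic dependence on the horizon cannot be derived from monotonicity and contraction alone.

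**Theorem 7.** *Let $k\ge2$. Suppose that, in place of (2.1), we allow all operators with values in $[0,1]^S$ that satisfy (M) and (C). Then an encoding as in Theorem 6(a) requires at least $(T/(36k\epsilon))^{k-1}$ bits for some block consisting of one state.*

**Proof.** Let $\Delta=9k\epsilon/T$ and $I=(\Delta\mathbb Z\cap[0,1/4])^{k-1}$. For $w\in\mathbb R^k$, let $A(w)$ be the average of its coordinates. For $Z\subseteq I$, put

$$\beta_Z(w)=\frac1k\max_{d\in Z}\Big(\Delta-\max_{j<k}|w_j-w_k-d_j|\Big)^+,$$

with $\beta_\emptyset=0$. Raising one coordinate by $t$ raises $A$ by $t/k$ and changes $\beta_Z$ by at most $t/k$. Thus $A+\beta_Z$ is monotone. It also commutes with the addition of constants.

Write $\langle x\rangle$ for the point of $[0,1]$ nearest to $x$. The block for $Z$ and the completion for $d\in I$, with $d_k=0$ appended, are

$$Fv(s)=\big\langle\tfrac12+c\big(A(v|_K)+\beta_Z(v|_K)-\tfrac12\big)\big\rangle,\qquad Fv(j)=\big\langle\tfrac12+c(v(s)-\tfrac12)+d_j-A(d)\big\rangle .$$

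Properties (M) and (C) hold. Solving the equations without the brackets gives $f(s)=\frac12+c\beta/(1-c^2)$, where $\beta=\Delta/k$ if $d\in Z$ and $\beta=0$ otherwise. In the first case $f(s)-\frac12$ lies between $3\epsilon$ and $9\epsilon/2$. All coordinates of the solution lie in $[0,1]$, so it is the fixed point. The $2^{|I|}$ blocks must therefore have different strings, and $|I|\ge(4\Delta)^{-(k-1)}$. ∎

## 6. Closing remarks

(1) The construction in Theorem 3 does not require exact solutions of the block. If $Rw(s)$ is replaced in the definition of $J_{sw}$ by a lower bound within $\epsilon/T$ of it, the proof and Lemma 1 give $\hat f\le f\le\hat f+2\epsilon$. For an infinite block, the lower approximations of Whitt (1979) provide such bounds whenever they converge.

(2) Since (4.2) holds for every completion, disjoint blocks can be replaced one after another, and the errors add. A replacement also remains valid when the rewards, actions or transitions outside its block are changed.

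(3) The results are most useful for small $k$, since §5 shows that $k$ must appear in the exponents. The replacements depend on $c$, and unbounded rewards are not covered. We do not know whether the factor $\ln(L/\epsilon)$ in Theorem 6(b) can be removed.
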